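# Exact Robust Subspace Recovery in One Pass at the Threshold $d/D$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a $d$-dimensional subspace of $\mathbb R^D$ from an i.i.d. stream in which only a fraction $\alpha$ of the points lie in the subspace. Batch methods succeed when $\alpha>d/D$ and the subspace is the densest one, but near this threshold they use memory of order $D^2$. Under the same condition, with any fixed margin, we give a one-pass algorithm that recovers the subspace exactly with $\tilde O(Dd)$ memory, $\tilde O(\kappa d/\alpha)$ samples and polynomial time per sample. Here $\kappa$ is a condition number of the outliers, computed after setting aside any portion of them as large as the inlier population. No conditioning of the inliers is required. For bounded $\kappa$ the sample size is optimal up to logarithmic factors, and the memory is that of non-robust stochastic PCA up to such factors. We also give a dimension-free error bound for noisy inliers.

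## 1 Introduction

Principal Component Analysis (PCA) fits a $d$-dimensional subspace to data in $\mathbb R^D$. Its batch form stores a $D\times D$ matrix. Its stochastic forms read each point once and store $O(Dd)$ numbers, roughly the size of the answer.

PCA is easily misled by outliers. In robust subspace recovery, a fraction $\alpha$ of the data lies in an unknown $d$-subspace $L$, and the rest follows an unknown distribution. Batch algorithms can find $L$ even when almost all points are outliers: the threshold is $\alpha=d/D$ [10, 12, 19]. These algorithms work with dense scatter matrices or with $D$ points at a time.

Goes, Zhang, Arora and Lerman [9] sought robustness to many outliers at the storage cost of stochastic PCA. Their algorithms with $O(Dd)$ memory have no guarantees. Their online algorithm converges in the value of a convex relaxation, but its storage depends on the ranks of its iterates. Later stochastic methods assume a small fraction of outliers, or require the inliers to dominate them spectrally. We know of no earlier efficient one-pass method that reaches the batch threshold for general outlier distributions without quadratic memory.

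In this paper we give such a method. Suppose that $\alpha>d/D$ and that $L$ has more mass per dimension than any other subspace, with a fixed margin. This is the condition under which Tyler's M-estimator is known to succeed [12]. Theorem 3.6 recovers $L$ exactly in one pass with

$$
\tilde O(Dd)\ \text{memory}\qquad\text{and}\qquad \tilde O(\kappa\, d/\alpha)\ \text{samples}.
$$

Order $d/\alpha$ samples are needed merely to see $d$ inliers. The condition number $\kappa$ is finite for every such distribution, and it is constant in the artificial model of [9].

The method simulates a Tyler-type reweighting without storing a scatter matrix. Each scatter matrix is represented by logarithmically many random vectors, produced by noisy stochastic gradient descent (SGD). These vectors define a test that passes a constant fraction of the inliers and few outliers. A small combinatorial computation removes the outliers that pass.

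## 2 Review of Relevant Work

### 2.1 Batch Recovery

Hardt and Moitra [10] recover $L$ when $\alpha>d/D$ and the data are otherwise in general position. They also show that, for arbitrary data, passing below this threshold is Small Set Expansion-hard. Zhang [19] proved that Tyler's M-estimator [17] reaches the threshold. Lerman and Zhang [12] included the boundary case and replaced general position by the requirement that $L$ be the unique densest subspace. For randomly perturbed outliers, Bhaskara et al. [1] go below the threshold by lifting to tensors.

At $\alpha\approx d/D$ all of these methods use at least order $D^2$ memory. A preliminary random projection does not remove this cost from the methods of [10, 12, 19], since it must retain $d/\alpha$ dimensions.

### 2.2 Stochastic Approaches

The guarantee in [9] concerns the REAPER relaxation [11] of least absolute deviations. Maunu, Yu and Lerman [13] prove linear convergence of stochastic gradient methods for the unrelaxed objective. They assume a good initialization and a condition comparing the spread of the inliers with the alignment of the outliers. Section 4.1 gives distributions on which both objectives fail with an $O(d^{-1/2})$ fraction of outliers, while our algorithm works nearly down to $\alpha=d/D$.

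Diakonikolas, Kane, Pensia and Pittas give streaming algorithms with nearly linear memory for robust means [4] and leading eigenvectors [5], under a small constant fraction of outliers. For some other robust tasks, nearly linear memory provably requires extra samples [14].

### 2.3 Earlier Ideas Used Here

Cohen et al. [2] combine sketched leverage scores with a telescoping analysis to approximate John ellipsoids. Representing weights by a history of sketches appears in [4, 5]. Our update (6) is stochastic gradient Langevin dynamics [18] for a quadratic potential. Condition (3) is a one-sided form of Forster's radial isotropic position [6]. We also use the leave-one-out argument of [7] and matroid partitioning [3, 15].

## 3 A Robust Stochastic Algorithm

The stream is i.i.d. from a distribution $\mu$, normalized to lie on the unit sphere. We fix $L$ with $1\le d<D$ and write $\mu=\mu_{\rm in}+\mu_{\rm out}$. Except in the noisy case, these are the restrictions of $\mu$ to $L$ and to its complement. We write $|\nu|$ for the mass of a measure, so $\alpha=|\mu_{\rm in}|$. We use exact real arithmetic and count memory in real numbers.

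Fix a margin $\gamma\in(0,1/2]$ and put $\epsilon=\gamma/16$. We call $L$ **$(\beta,\gamma)$-stable** if

$$
\beta\,\mu(L\setminus V)\ge(1+\gamma)(d-\dim V)\quad\text{for all subspaces }V\subseteq L, \tag{1}
$$

$$
\beta\,\mu(F\setminus L)\le(1-\gamma)(\dim F-d)\quad\text{for all subspaces }F\supseteq L. \tag{2}
$$

These conditions imply $\beta>1$ and $\alpha>d/D$.

Conversely, suppose that $\alpha>d/D$ and that $L$ uniquely maximizes $\mu(V)/\dim V$. Then (1) holds with $\beta=(1+\gamma)d/\alpha$. Also $(d/\alpha)\mu(F\setminus L)<\dim F-d$ for every $F\supsetneq L$. Since $\mu(F)$ is upper semicontinuous on each compact Grassmannian, (2) holds for small enough $\gamma$. Thus stability covers the condition of [12] above the threshold, with $\beta\le 2d/\alpha$.

We call the outliers **$(\kappa,\tau)$-conditioned**, where $\kappa\ge1$, if $\mu_{\rm out}=\mu_{\rm reg}+\mu_{\rm adv}$ with $|\mu_{\rm adv}|\le\tau$, and some $D\times D$ matrix $B$ with $BL=\{0\}$ and $\|B\|\le1$ satisfies

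$$
\|Bx\|^2\ge\frac1\kappa\quad\mu_{\rm reg}\text{-a.e.},\qquad
\beta\int\frac{Bxx^TB^T}{\|Bx\|^2}\,d\mu_{\rm reg}\preceq(1-\gamma)I. \tag{3}
$$

For example, suppose that the projection of $\mu_{\rm reg}$ on $L^\perp$ has Tyler scatter matrix $\Sigma$. By (2) with $F=\mathbb R^D$, we may take $B\propto\Sigma^{-1/2}P_{L^\perp}$. Then $\kappa$ is the condition number of $\Sigma$ divided by the least squared distance from these outliers to $L$.

The part $\mu_{\rm adv}$ is restricted only by (2), and may lie arbitrarily close to $L$. The algorithm knows $\beta,\gamma,\kappa$. It does not know $d$, $\tau$ or $B$.

### 3.1 A Test Built by SGD

Let $V$ be any stored subspace. We work in $V^\perp$ and write $y=P_{V^\perp}x$. Put

$$
\delta=\epsilon^2/\kappa,\qquad T=\lceil\epsilon^{-1}\log(2/\delta)\rceil .
$$

Starting from $u_0=0$, consider for $t=0,\dots,T$

$$
A_t=I+\beta\,\mathbb E_x[u_t(x)yy^T],\qquad r_t(x)=y^TA_t^{-1}y+\delta. \tag{4}
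$$

A regularized Tyler iteration would set $u_{t+1}=1/r_t$. We instead construct an estimate $\hat r_t\ge\delta$ and set

$$
\rho_t=\min_{j\le t}\hat r_j,\qquad u_{t+1}=1/\rho_t. \tag{5}
$$

Whatever the estimation errors, $u_t\le1/\delta$, the $A_t$ increase, and the $r_t\in[\delta,2]$ decrease.

To construct $\hat r_t$, let $\theta=c\epsilon^3\delta$ for a small absolute constant $c$. Put $h=\theta/(4\beta)$ and $n=\lceil\log(1/\theta)/(2h)\rceil$. From $w^{(0)}=0$, perform $n$ updates

$$
w^{(i+1)}=w^{(i)}-h\big(w^{(i)}+\beta u_t(x_i)\,y_iy_i^Tw^{(i)}\big)+\sqrt{2h}\,\xi_i, \tag{6}
$$

where $x_i$ is a fresh sample and $\xi_i$ is a standard Gaussian vector in $V^\perp$. Store the results $w_1,\dots,w_k$ of $k$ independent runs, and define

$$
\hat r_t(x)=\delta+z_0^{-2}\big(\operatorname{median}_j|x^Tw_j|\big)^2 ,
$$

where $z_0$ is the median of $|Z|$ for $Z\sim\mathcal N(0,1)$.

The **SGD test** for $V$ accepts the set

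$$
\mathcal A=\{x:\rho_T(x)\le2\delta/\epsilon\}.
$$

It stores $(T+1)k$ vectors and uses $(T+1)kn$ samples. The matrices $A_t$ are never formed.

**Lemma 3.1.** *Let $0<\zeta\le\delta^2/\beta$ and $0<p'<1/2$. Let $k\ge C\epsilon^{-2}\log(T/(\zeta p'))$ for a large absolute constant $C$. With probability at least $1-p'$, all $x$ outside a set of $\mu$-measure at most $\zeta$ satisfy*

$$
(1-\epsilon)r_t(x)\le\rho_t(x)\le(1+\epsilon)r_t(x),\qquad0\le t\le T. \tag{7}
$$

When this happens we call the test *accurate*, and we call the points satisfying (7) *good*. Good points have $u_tr_t\le1/(1-\epsilon)$.

*Proof.* Call $x$ bad at stage $t$ if $|\hat r_t(x)-r_t(x)|>\epsilon r_t(x)$. Since $r_t$ decreases, a point that is never bad satisfies (7). Condition on the stages before $t$, and assume that their bad sets have total measure at most $\zeta$. Dropping the subscript $t$, we have $ur\le2$ outside these sets.

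Put $G=I+\beta u(x)yy^T$ and $M=A^{-1}+\theta I\preceq2I$. Then $\mathbb EG=A$ and $y^TMy\le r$, so

$$
\mathbb E[GMG]\preceq2M+2\beta^2\,\mathbb E[u^2r\,yy^T]
\preceq4I+4\beta(A-I)+\frac{4\beta^2\zeta}{\delta^2}I\preceq8\beta A .
$$

The second moment of (6) evolves by the order-preserving map

$$
X\mapsto\mathbb E[(I-hG)X(I-hG)]+2hI.
$$

This sends $M$ to $M-2h\theta A+h^2\mathbb E[GMG]\preceq M$. Hence the final iterate $w$ satisfies $\mathbb Eww^T\preceq A^{-1}+\theta I$.

Let $\bar w$ be the conditional expectation of $w$ given the $\xi_i$. It follows the same recursion with $A$ in place of $G$, so it is a centered Gaussian vector. An eigenvalue $a$ of $A$ lies in $[1,1/h]$, and the corresponding variance of $\bar w$ is

$$
\frac{2(1-(1-ha)^{2n})}{a(2-ha)}\ge\frac1a-\theta .
$$

Fix $x$ and let $q=y^TA^{-1}y$. By orthogonality of conditional expectation, the variance of $x^T\bar w$ is within $\theta$ of $q$, and $\mathbb E(x^T(w-\bar w))^2\le2\theta$. We may therefore write

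$$
x^Tw=\sqrt q\,Z+e,\qquad Z\sim\mathcal N(0,1),\quad \mathbb Ee^2\le6\theta .
$$

Chebyshev's inequality gives $\Pr(|e|>z_0\epsilon\sqrt\delta/10)=O(c\epsilon)$. Put $s=\epsilon(\sqrt q+\sqrt\delta)/10$. For small $c$, each of the events $|x^Tw|/z_0>\sqrt q+s$ and $|x^Tw|/z_0<\sqrt q-s$ has probability at most $1/2-\Omega(\epsilon)$. By Hoeffding's inequality, except with probability $2e^{-\Omega(\epsilon^2k)}$,

$$
|\hat r(x)-r(x)|\le s(2\sqrt q+s)\le\epsilon r(x).
$$

By Fubini's theorem and Markov's inequality, the bad set of this stage has measure at most $\zeta/(T+1)$, except with probability $p'/(T+1)$. Induction on $t$ finishes the proof. □

The next two lemmas allow a noise level $\sigma$, which is zero until Section 4.3. The first shows that no distribution of outliers can hide the inliers from the test.

**Lemma 3.2.** *Let $d'=\dim(V+L)-\dim V\ge1$. Let $\nu\le\mu$ be supported within distance $\sigma$ of $L$, where $\sigma^2\le\epsilon\delta$, and suppose that $\beta|\nu|\ge(1+\gamma)d'$. Then an accurate test satisfies $\nu(\mathcal A)\ge\epsilon|\nu|$.*

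*Proof.* Fix $t<T$ and put $M=\beta\int u_{t+1}yy^Td\nu$. These vectors $y$ lie within $\sigma$ of a $d'$-subspace. Thus the eigenvalues of $M$ after the largest $d'$ sum to at most $\beta|\nu|\sigma^2/\delta$. Since $A_{t+1}\succeq I+M$,

$$
\operatorname{tr}(MA_{t+1}^{-1})\le\operatorname{tr}(M(I+M)^{-1})\le d'+\epsilon\beta|\nu|\le(1-7\epsilon)\beta|\nu| .
$$

The good points have $\nu$-mass at least $(1-\epsilon)|\nu|$, because $\zeta\le\epsilon/\beta\le\epsilon|\nu|$. Let $\langle\cdot\rangle$ denote the $\nu$-average over them. By (7),

$$
\Big\langle\frac{r_{t+1}-\delta}{r_t}\Big\rangle\le\frac{(1+\epsilon)(1-7\epsilon)}{1-\epsilon}\le1-4\epsilon .
$$

Using $1-a\le\log(1/a)$ and $r_t\ge r_T$, we get

$$
4\epsilon\le\langle\log(r_t/r_{t+1})\rangle+\langle\delta/r_T\rangle .
$$

Summed over $t<T$, the logarithms telescope to at most $\log(2/\delta)\le\epsilon T$. Hence $\langle\delta/r_T\rangle\ge3\epsilon$. As $\delta/r_T\le1$, at least a $2\epsilon$ fraction of the good mass has $r_T\le\delta/\epsilon$. These points are accepted. □

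The second lemma controls the outliers. Outliers that receive large weights can raise the weights of others, and we must show that this effect does not spread.

**Lemma 3.3.** *Suppose that $\mu_{\rm in}$ is supported within distance $\sigma$ of $L$ and that the outliers are $(\kappa,\tau)$-conditioned. Put $m=\dim(V+L)-d$. Then an accurate test satisfies*

$$
\mu_{\rm out}(\mathcal A)\le\frac\Delta\epsilon,\qquad\text{where}\quad\Delta=\frac m\beta+\tau+\frac{\zeta+\alpha\sigma^2}{\delta}.
$$

*Proof.* Write $u=u_T$, and $z=Bx/\|Bx\|$ for regular outliers. Put $b=2/\gamma$ and $\lambda=1+b(1-\gamma)$, so that $1\le\lambda\le(1-\epsilon)b$. Define

$$
M=\beta\int(u\|Bx\|^2-b)_+\,zz^T\,d\mu_{\rm reg}
+\beta\int u\,Bxx^TB^T\,d(\mu_{\rm in}+\mu_{\rm adv}).
$$

The subspace $H=(BV)^\perp$ has codimension at most $m$. For $v\in H$, the vector $w=B^Tv$ lies in $V^\perp$, and (3) gives

$$
w^TA_Tw\le v^T(\lambda I+M)v.
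$$

Let $S$ be the inverse of the compression of $\lambda I+M$ to $H$, extended by zero on $H^\perp$. Restricting the following maximum to $w\in B^TH$ yields

$$
y^TA_T^{-1}y=\max_{w\in V^\perp}(2x^Tw-w^TA_Tw)\ge(Bx)^TS(Bx). \tag{8}
$$

Put $\Pi=I-\lambda S$. Then $0\preceq\Pi\preceq I$. Since $\operatorname{tr}((\lambda I+M)S)=\dim H$,

$$
\operatorname{tr}\Pi\le m+\operatorname{tr}(MS).
$$

We bound the integrand of $\operatorname{tr}(MS)/\beta$. It is always at most $u\,(Bx)^TS(Bx)$. This quantity is at most $1/\delta$ for every point and at most $\sigma^2/\delta$ for inliers. By (8), it is at most $1/(1-\epsilon)$ for good points. For a good regular outlier, the subtracted term improves the bound to

$$
\Big(\frac1{1-\epsilon}-\frac b\lambda(1-z^T\Pi z)\Big)_+\le\frac{z^T\Pi z}{1-\epsilon}.
$$

Integrating and using (3) again,

$$
(1-\epsilon)\operatorname{tr}\Pi\le\beta\Delta+\beta\int z^T\Pi z\,d\mu_{\rm reg}\le\beta\Delta+(1-\gamma)\operatorname{tr}\Pi .
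$$

Thus $\operatorname{tr}\Pi\le\beta\Delta/(15\epsilon)$. By (3) and Markov's inequality,

$$
\mu_{\rm reg}\{z^T\Pi z>1/2\}\le2\Delta/(15\epsilon).
$$

Every other regular outlier has $r_T\ge1/(2\lambda\kappa)\ge4\delta/\epsilon$ by (8), and is rejected if it is good. Hence $\mu_{\rm out}(\mathcal A)\le\tau+\zeta+2\Delta/(15\epsilon)\le\Delta/\epsilon$. □

### 3.2 The Incremental Step

To **grow** $V$ using a test set $\mathcal A$, read $K=\lceil2\beta/\epsilon\rceil$ fresh points. Let $V'$ be the span of $V$ and the accepted points.

**Lemma 3.4.** *Under (1), for any $V$ and $\mathcal A$,*

$$
\mathbb E\,\mu(L\setminus V')\le\mu(L\setminus(V\cup\mathcal A))+\tfrac\epsilon2\,\mu(L\setminus V).
$$

*Proof.* Among $K+1$ samples, consider the accepted inliers that lie outside the span of $V$ and all other accepted samples. They are linearly independent modulo $V$. Their number is therefore at most $d-\dim(L\cap V)\le\beta\mu(L\setminus V)$. Exchangeability gives

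$$
\mathbb E\,\mu((L\cap\mathcal A)\setminus V')\le\frac{\beta\mu(L\setminus V)}{K+1},
$$

which proves the claim. □

### 3.3 Removing the Remaining Outliers

Growth may admit outliers, so we keep a verified subspace $W$ inside the provisional subspace $V$.

Fix an integer $\ell\ge2/\gamma$. Call a finite family of points **free modulo $W$** if every subspace $F\supseteq W$ contains at most $\ell(\dim F-\dim W)$ of them. The matroid partition theorem [3], [15, Ch. 42] says that these are exactly the unions of $\ell$ families that are each linearly independent modulo $W$. They are the independent sets of a matroid, and an augmenting path algorithm recognizes them in polynomial time. That algorithm uses rank tests and a constant number of labels per point.

Read $N=\lceil\beta\ell\rceil-1$ fresh points. Keep a point if it lies in $V$ and its addition leaves the kept family free modulo $W$. The **counting test** accepts the set $\mathcal B$ of points $x\in V$ whose addition would make the final family not free.

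**Lemma 3.5.** *Suppose that $L$ is $(\beta,\gamma)$-stable and $W\subseteq L\cap V$. Then*

$$
\mathbb E\,\mu((L\cap V)\setminus\mathcal B)\le\frac{\mu(L\setminus W)}{1+\gamma},
\qquad
\mathbb E\,\mu(\mathcal B\setminus L)\le2(N+1)e^{-\gamma^2\ell/8}.
$$

*Proof.* Draw one more sample $x$. The kept family is a matroid basis of the first $N$ samples that lie in $V$. So if $x\in V\setminus\mathcal B$, then $x$ raises their rank.

Among all the samples in $V$, those that raise the rank of the others form a free family. At most $\ell(d-\dim W)$ of them lie in $L$. By exchangeability, the first expectation is at most $\ell(d-\dim W)/(N+1)$. Now apply (1).

For the second bound, suppose that $x$ is an outlier and that the outliers among all $N+1$ samples are free modulo $L$. A subspace $F\supseteq W$ contains at most $\ell(\dim(F\cap L)-\dim W)$ kept inliers. It contains at most

$$
\ell(\dim(F+L)-d)=\ell(\dim F-\dim(F\cap L))
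$$

sampled outliers. Adding these bounds shows that $x\notin\mathcal B$.

If the outliers are not free modulo $L$, then for some $j\ge1$, some $j$ of them span with $L$ a $(d+j)$-subspace containing more than $(\ell-1)j\ge(1-\gamma/2)\ell j$ further outliers. Conditional on these $j$ samples, (2) bounds the mean of this count by $(1-\gamma)\ell j$. Chernoff's inequality and a union bound give total probability at most

$$
\sum_{j\ge1}\big((N+1)e^{-\gamma^2\ell/8}\big)^j .
$$

This implies the stated bound whenever that bound is less than one. □

### 3.4 Exact Recovery

Fix a failure probability $p\in(0,1/2)$. Put

$$
R_0=\lceil2\epsilon^{-1}\log(1/\epsilon)\rceil,\qquad
R=\lceil4\gamma^{-1}\log(4\beta/p)\rceil,\qquad
\Lambda=\log(2\beta\kappa/p).
$$

The algorithm starts with $W=\{0\}$, performs the following round $R$ times, and returns $W$.

1. Set $V=W$.
2. Repeat $R_0$ times: build the SGD test for $V$, use it to grow $V$, and discard the test.
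3. Build the counting test for $(W,V)$ and use it to grow $W$.

In Lemma 3.1 we take $\zeta=\delta^2/\beta$ and $p'=p/(4RR_0)$. We choose $\ell$ so that the second bound in Lemma 3.5 is at most $p/(4RK)$. Both $k$ and $\ell$ can be taken to be $O_\gamma(\Lambda)$, where $O_\gamma$ hides constants depending only on $\gamma$. The notation $\tilde O$ also hides powers of $\Lambda$.

**Theorem 3.6.** *Suppose that $L$ is $(\beta,\gamma)$-stable and the outliers are $(\kappa,\tau)$-conditioned. The algorithm makes one pass over*

$$
O_\gamma(\kappa\beta\Lambda^4)
$$

*samples, using time polynomial in $D$ and $\Lambda$ per sample. With probability at least $1-p$, it returns exactly $L$ and uses memory*

$$
O_\gamma\big(D\Lambda\,(d+\beta\tau+\Lambda)\big).
$$

*In particular, if $\beta=O(d/\alpha)$ and $\tau=O(\alpha)$, it uses $\tilde O(\kappa d/\alpha)$ samples and $\tilde O(Dd)$ memory.*

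*Proof.* We stop the analysis at the first occurrence of one of three failures.

The first is an inaccurate SGD test. This has probability at most $p/4$ by Lemma 3.1.

The second is that an outlier enters $W$. This has probability at most $p/4$ by Lemma 3.5, since $RK$ points are offered to $W$.

The third is excessive growth of $m=\dim(V+L)-d$. By Lemma 3.3, the number of outliers accepted in one growth of $V$ is binomial, with mean at most $3\epsilon^{-2}(m+\beta\tau+1)$. We declare failure if it exceeds

$$
18\epsilon^{-2}(m+\beta\tau+1)+\log_2(4RR_0/p).
$$

A binomial variable exceeds $a$ with probability at most $2^{-a}$ when $a$ is at least six times its mean. So this failure also has total probability at most $p/4$.

*Memory.* Without failure, each round starts at $m=0$ and grows $V$ only $R_0=O_\gamma(1)$ times. Hence

$$
\dim V\le d+O_\gamma(\beta\tau+\Lambda)
$$

throughout. We store bases of $V$ and $W$, the $(T+1)k=O_\gamma(\Lambda^2)$ vectors of one SGD test, and at most $\ell\dim V$ kept points. This gives the memory bound.

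*Correctness.* Condition on the start of a round, and let $a=\mu(L\setminus W)$. In the expectations below, we set masses to zero after a failure.

Apply Lemma 3.2 to the restriction of $\mu$ to $L\setminus V$. Unless $L\subseteq V$, its hypothesis is (1) for the subspace $L\cap V$. Together with Lemma 3.4, it shows that each growth of $V$ multiplies the expectation of $\mu(L\setminus V)$ by at most $1-\epsilon/2$. After step 2 this expectation is at most $\epsilon a$.

By Lemmas 3.4 and 3.5, the new verified subspace $W'$ satisfies

$$
\mathbb E\,\mu(L\setminus W')\le\Big(\epsilon+\frac1{1+\gamma}+\frac\epsilon2\Big)a\le(1-\gamma/4)a .
$$

After $R$ rounds the expectation is at most $p/(4\beta)$. By (1), every proper subspace $W$ of $L$ has $\mu(L\setminus W)\ge1/\beta$. Thus the probability of finishing without failure and with $W\ne L$ is at most $p/4$.

*Samples and time.* The number of samples is $RR_0((T+1)kn+K)+R(N+K)$, where $n=O_\gamma(\kappa\beta\Lambda)$. An SGD update costs $O(D(\dim V+Tk))$ operations. A call to the counting test takes polynomial time, with working storage proportional to that of the kept points and the bases. □

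The factor $d/\alpha$ cannot be improved. Let $L$ be uniformly random, with inliers uniform on its sphere and outliers uniform on the whole sphere. Even given the labels, exact recovery from fewer than $d$ inliers has probability zero. By Markov's inequality, success probability $1/2$ requires at least $d/(2\alpha)$ samples. As for memory, the output alone has $d(D-d)$ free parameters.

## 4 Consequences for Data Models

### 4.1 Artificial Data

In the artificial model of [9], the inliers are isotropic Gaussian on $L$. The outliers are Gaussian with covariance proportional to $\Sigma_{\rm out}=\operatorname{diag}(1,\dots,D)$. Assume $d\le D/2$ and

$$
\frac{\alpha/d}{(1-\alpha)/(D-d)}\ge\frac{1+\gamma}{(1-\gamma)^2}. \tag{9}
$$

Proper subspaces of $L$ carry no inlier mass, and proper subspaces of $\mathbb R^D$ carry no outlier mass. So $L$ is stable with $\beta=(1+\gamma)d/\alpha$.

Let $D'=D-d$, and let $\Sigma'$ be the compression of $\Sigma_{\rm out}$ to $L^\perp$. By interlacing, at least $(1-\gamma)D'$ of its eigenvalues are at least $\gamma D'$. Take $B=\sqrt{\gamma D'}\,(\Sigma')^{-1/2}$ on the corresponding eigenspace, and zero on its orthogonal complement.

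Then $Bx/\|Bx\|$ is uniform on the sphere of that eigenspace, so (9) gives the matrix inequality in (3). Chi-square tail bounds give $\|Bx\|^2\ge\gamma/32$, except with probability $2e^{-\Omega(D)}$. Thus $\kappa=32/\gamma$ and $\beta\tau=O(1)$. Theorem 3.6 gives exact recovery with $\tilde O(d/\alpha)$ samples and $\tilde O(Dd)$ memory, at any fixed margin above the threshold.

The theorem also covers strongly aligned outliers. Keep the same inliers, let $D-d\ge3$, and fix a unit vector $e\perp L$. Let the outliers be $(\sqrt3\,e+z)/2$, with $z$ uniform on the sphere of $(L+\mathbb Re)^\perp$. Taking $B$ to be the projector onto that space gives $\kappa=4$ and $\tau=0$. Theorem 3.6 applies whenever $\beta(1-\alpha)\le(1-\gamma)(D-d-1)$.

For this distribution $\mathbb E\operatorname{dist}(x,L)=1-\alpha$. Replacing one direction of $L$ by $e$ gives expected distance at most $\alpha/\sqrt d+(1-\alpha)/2$. So once $1-\alpha>2/\sqrt d$, the subspace $L$ minimizes neither least absolute deviations nor its REAPER relaxation.

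### 4.2 Arbitrary Outliers

Condition (3) excludes no stable distribution. Moreover, $\kappa$ can be bounded by the scale at which (2) becomes visible.

**Proposition 4.1.** *Let $L$ be $(\beta,\gamma)$-stable and let $0<\tau<1$. There is $\eta\in(0,1]$ such that every subspace $F\supseteq L$ satisfies*

$$
\mu_{\rm out}\{\operatorname{dist}(x,F)\le\eta\}\le\frac{(1-\gamma)(\dim F-d)}\beta+\frac{\epsilon\tau}2. \tag{10}
$$

*For any such $\eta$, the outliers are $(\kappa,\tau)$-conditioned with margin $\gamma/4$ and*

$$
\kappa\le(2/\tau)^{O(\gamma^{-1}\log(2/(\gamma\eta)))}.
$$

*Proof.* If no $\eta$ worked, violating subspaces for $\eta\to0$ would have a convergent subsequence of fixed dimension. By the reverse Fatou lemma, its limit would violate (2).

Put $b=1/(\epsilon\eta^2)$, $J=\lceil\epsilon^{-1}\log(2/\tau)\rceil$, $\kappa=b^J/\eta^2$ and $\beta'=\beta/(1-\gamma/2)$. Work in $L^\perp$, with $y=P_{L^\perp}x$. The equation

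$$
A=I+\beta'\int\frac{yy^T}{y^TA^{-1}y+\gamma/(4\kappa)}\,d\mu_{\rm out} \tag{11}
$$

has a solution. Indeed, its right side is continuous, bounded and order-preserving, so iteration from $I$ converges.

Let $B=A^{-1/2}P_{L^\perp}$ and $q=\|Bx\|^2$. Let $\mu_{\rm reg}$ be the restriction of $\mu_{\rm out}$ to $\{q\ge1/\kappa\}$. Conjugating (11) by $A^{-1/2}$ bounds the matrix in (3) by $(1-\gamma/2)(1+\gamma/4)I\preceq(1-\gamma/4)I$.

It remains to bound the discarded mass. Put $a_0=1$ and $a_j=\mu_{\rm out}\{q<\eta^2b^{-j}\}$ for $j\ge1$. Let $P_j$ be the spectral projector of $A$ for eigenvalues above $b^j$, and let $n_j$ be its rank. A point counted in $a_j$ lies within $\eta$ of $L+\operatorname{range}P_j$. So (10) gives

$$
a_j\le(1-\gamma)n_j/\beta+\epsilon\tau/2 .
$$

Multiplying (11) by $P_jA^{-1}$ and taking traces gives

$$
(1-\epsilon)n_j\le\beta'\int\min\{1,b^{-j}/q\}\,d\mu_{\rm out}\le\beta'\sum_{i=0}^{j-1}\epsilon^ia_{j-1-i}.
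$$

The last step holds because, for $1\le i<j$, a point not counted in $a_{j-i}$ has $b^{-j}/q\le b^{-i}/\eta^2\le\epsilon^i$. Combining the two bounds,

$$
a_j\le(1-7\epsilon)\sum_{i=0}^{j-1}\epsilon^ia_{j-1-i}+\epsilon\tau/2 .
$$

Since $\sum_{i\ge0}\epsilon^i(1-\epsilon)^{j-1-i}=(1-\epsilon)^j/(1-2\epsilon)$, induction yields $a_j\le(1-\epsilon)^j+\tau/2$. In particular, $a_J\le\tau$. □

Take $\tau=\alpha$ and $\beta=O(d/\alpha)$. For fixed $\gamma$ and $\eta$, the geometric conditions (1), (2) and (10) alone then give exact recovery with $\tilde O(Dd)$ memory and $\tilde O(d\,\alpha^{-O(1)})$ samples.

### 4.3 Noisy Data

For noisy inliers we assume that $d$ is known. We build one SGD test, with $V=\{0\}$, and pass the points it accepts to Frequent Directions with $2d$ rows [8]. That algorithm uses $O(Dd)$ memory. It returns a $d$-subspace $\hat L$ whose sum of squared distances to its input is at most twice the minimum. No exact membership tests are needed.

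**Theorem 4.2.** *Let $\mu_{\rm in}$ have mass $\alpha\ge(1+\gamma)d/\beta$ and be supported within distance $\sigma$ of $L$, where $0<\sigma^2\le\epsilon^3/\kappa$. Let the outliers be $(\kappa,\tau)$-conditioned. Suppose that, for some $\omega\in(0,1]$,*

$$
\mu_{\rm in}\{|v^Tx|\le\omega/\sqrt d\}\le\epsilon\alpha/2\quad\text{for every unit }v\in L .
$$

*With $\tilde O((\kappa+\omega^{-2})\beta)$ samples and $\tilde O(Dd)$ memory, the method returns, with probability at least $0.9$, a subspace satisfying*

$$
\frac{\|P_L-P_{\hat L}\|_F}{\sqrt{2d}}=O_\gamma\Big(\frac{\sigma\sqrt\kappa+\sqrt{\tau/\alpha}}{\omega}\Big).
$$

*Here $\tilde O$ also hides powers of $\log(1/\sigma)$.*

*Proof.* Use Lemma 3.1 with $\zeta=\min\{\delta^2,\sigma^2\}/\beta\le\alpha\sigma^2$ and $p'=1/30$. For an accurate test, Lemmas 3.2 and 3.3 give

$$
a:=\mu_{\rm in}(\mathcal A)\ge\epsilon\alpha,\qquad
\mu_{\rm out}(\mathcal A)\le(\tau+2\alpha\sigma^2/\delta)/\epsilon .
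$$

Read $N=\lceil16\beta\log(30d)/(\epsilon\omega^2)\rceil$ further points, and let $x_j$ be the accepted ones. Put $Y=\sum_j\operatorname{dist}(x_j,L)^2$. By Markov's inequality, except with probability $1/30$,

$$
Y\le30N\big(a\sigma^2+\mu_{\rm out}(\mathcal A)\big)=Na\cdot O_\gamma(\kappa\sigma^2+\tau/\alpha).
$$

For every unit $v\in L$, at least half of the accepted inlier mass has $|v^Tx|>\omega/\sqrt d$. Hence $Q=\sum_jP_Lx_jx_j^TP_L$ satisfies $\mathbb EQ\succeq Na\omega^2P_L/(2d)$.

The matrix Chernoff inequality [16] states that a sum of independent positive semidefinite $d\times d$ matrices of norm at most one, with mean at least $sI$, is at least $sI/2$ except with probability $de^{-s/8}$. Thus $Q\succeq Na\omega^2P_L/(4d)$, except with probability $1/30$. On these events,

$$
\frac{Na\omega^2}{8d}\|P_L-P_{\hat L}\|_F^2
\le\sum_j\operatorname{dist}(P_Lx_j,\hat L)^2
\le2Y+2\sum_j\operatorname{dist}(x_j,\hat L)^2\le6Y .
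$$

Rearranging proves the theorem. □

The error is normalized as in the face experiment of [9]. Neither the error bound nor the permitted noise level has any explicit dependence on $d$ or $D$. Since $V=\{0\}$, building and applying the test costs only $\tilde O(D)$ operations per sample.

## 5 Conclusion

At any fixed margin, the outlier tolerance of Tyler's estimator is available in one pass with nearly the storage of stochastic PCA. When the bulk of the outliers is well conditioned, the sample size is nearly optimal as well.

The results assume an i.i.d. stream. The sample bound is polynomial in $1/\gamma$, but our bound on the memory constant in Theorem 3.6 is $\exp(O(\gamma^{-1}\log^2(1/\gamma)))$. We do not know whether an efficient algorithm with $\tilde O(Dd)$ memory can avoid the polynomial dependence on $\kappa$, which batch methods do not incur.
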